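\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\score}{score}
\newcommand{\V}{\mathcal V}
\newcommand{\Ed}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\Cl}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Ball}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\loss}{\widehat E}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}
\newcommand{\pool}[1]{\|#1\|_{\rm pool}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Accurate Can Network Lasso Be\\ on a Given Sampling Set?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
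The network Lasso learns a graph signal from noisy values at some of the nodes by penalizing total variation. Its known recovery conditions are sufficient ones, and they do not tell us what accuracy a given sampling set permits. We determine this accuracy for every connected weighted graph and every sampling set. Up to universal constants, the minimax squared error over a total variation ball, with unsampled nodes included, equals the largest energy of a family of disjoint clusters that the samples cannot detect. It is attained in polynomial time by a network Lasso whose loss acts on pooled residuals, with pools chosen by linear programming. The same holds under a bound on the signal values that exceeds the noise level by a polylogarithmic factor. Under an arbitrary bound it holds up to a factor $O(\log^2N)$ on graphs with $N$ nodes. With the absolute or the squared loss, network Lasso can miss the minimax risk by a factor of order $\sqrt{N/\log N}$, however it is tuned.
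\end{abstract}

\section{Introduction}
\label{sec_intro}

Measurements from sensor fields, images and social networks come with a graph that records which data points are alike. Their labels form a graph signal, which is usually observed only with noise and only on a sampling set. We often have no control over this set. It may be dense in one part of the graph and almost absent from another, while predictions are needed everywhere.

The network Lasso (nLasso) \cite{Hallac} fills in the missing labels by balancing a loss on the sampling set against total variation (TV). Jung, Tran Quang and Mara \cite{JTM} asked when this is accurate. For signals that are constant on the clusters of a partition, they bounded the TV of the error whenever certain flows connect the sampled nodes to the cluster boundaries. Related flow conditions appear in \cite{MaraJung,JungVess}. When such a condition fails, we do not learn whether the fault lies with the sampling set, with nLasso or with the analysis.

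This paper gives a two-sided answer for the squared error under Gaussian noise. We introduce \emph{hidden cluster families}: disjoint clusters with short boundaries and too few samples to reveal which of them carry a signal. Such families plainly limit the accuracy of every method. Our main result says that they are the only obstruction, up to a universal constant. The matching upper bound is achieved by nLasso once its loss is adapted to the sampling set. We make no assumption on degrees, edge weights, the spectrum or the position of the samples.

Most minimax theory for TV classes concerns fully observed signals on particular graphs, such as chains \cite{Mammen,DJ98}, grids \cite{HR,SWT} and trees of bounded degree \cite{DFS}. A pointwise formula for the fully observed estimator on any graph is given in \cite{CG}. The error away from the samples is studied in \cite{Voronoi}, which finds the rate up to logarithms for random points in a Euclidean domain when the error is weighted by the sampling distribution. General theory gives the minimax risk up to constants when the loss is the squared norm induced by the noise \cite{Neykov}, or concerns a single linear functional \cite{Donoho94}. Our problem is of neither kind, since information and error are distributed over the graph in unrelated ways. The closest estimators are the multiscale TV estimator of \cite{ALM} and the polyhedral estimates of \cite{JN}. The latter also select linear statistics by convex optimization, and are optimal up to logarithms for classes described by quadratic constraints.

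{\bf Outline.} Section \ref{sec_setup} defines the recovery problem and the pooled loss. Section \ref{sec_main} states the main result and the algorithm. Section \ref{sec_ex} works out three examples, and Section \ref{sec_proofs} contains the proofs.

{\bf Notation.} We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. For node weights $\mu$ we put $\mu(S)=\sum_{u\in S}\mu_u$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, $\log$ is the natural logarithm, and $1/\infty=0$.

\section{Problem Formulation}
\label{sec_setup}

The data graph $\mathcal G=(\V,\Ed,\mathbf W)$ is undirected and connected. It has $N\ge2$ nodes and a weight $W_{u,v}>0$ on each edge. We set $W_{u,v}=0$ for all other pairs, and $\Lambda:=\lceil\log_2N\rceil$.

\subsection{Graph Signals}

The TV of a graph signal $x\in\mathbb R^\V$ is
\[
\TV x:=\sum_{\{u,v\}\in\Ed}W_{u,v}\,|x[u]-x[v]|.
\]
A set $S\subseteq\V$ has indicator signal $\mathcal I_S$ and boundary weight $\cut(S):=\TV{\mathcal I_S}$. As in \cite{JTM}, a signal is \emph{clustered} with respect to a partition $\mathcal F=\{\Cl_l\}$ if it has the form $\sum_la_l\mathcal I_{\Cl_l}$. We consider the class
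\[
\X:=\{x\in\mathbb R^\V:\ \TV x\le s,\ \|x\|_\infty\le B\},\qquad s>0,\quad 0<B\le\infty .
\]
For $B=\infty$ this is the usual TV ball.

On a fixed nonempty sampling set $\M\subseteq\V$ we observe
\[
y[u]=x[u]+e[u],\qquad u\in\M,
\]
with independent $e[u]\sim\mathcal N(0,\sigma_u^2)$ and $\sigma_u>0$. Let $\sigma:=\max_{u\in\M}\sigma_u$. The information at a node is $\nu_u:=\sigma_u^{-2}$ for $u\in\M$ and $\nu_u:=0$ otherwise. With equal variances, $\nu(S)=|S\cap\M|/\sigma^2$.

Errors are measured by $\|z\|_\mu^2:=\sum_u\mu_uz[u]^2$, for arbitrary weights $\mu_u\ge0$ that are not all zero. The main case is $\mu\equiv1$, but $\mu$ may also select a test set. The best accuracy that the sampling set permits is the minimax risk
\[
R^*:=\inf_{\hat x}\ \sup_{x\in\X}\ \E\|\hat x-x\|_\mu^2,
\]
where the infimum runs over all estimators.

\subsection{Recovery via nLasso}

Given a loss $\loss$ that depends only on values at sampled nodes, nLasso returns
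\begin{equation}
\label{eq_nlasso}
\hat x\in\argmin_{\|\tilde x\|_\infty\le B}\ \loss(\tilde x-y)+\lambda\TV{\tilde x}.
\end{equation}
The loss in \cite{JTM} is $\sum_{u\in\M}|r[u]|$. We keep absolute values, but apply them to averages of residuals. A \emph{pool} is a probability vector $P$ on $\M$, and $Pr:=\sum_uP[u]r[u]$. Given finitely many pools $P_k$, weights $\theta_k\ge0$, widths $\beta_k>0$ and a number $\eta\ge0$, define
\begin{equation}
\label{eq_loss}
\pool r:=\min_{t\ge0}\Big\{t+\sum_k\theta_k\big(|P_kr|-t\beta_k\big)_+\Big\},
\qquad
\loss(r):=\pool r+\eta\max_{u\in\M}|r[u]|.
\end{equation}
The expression in braces is jointly sublinear in $(r,t)$ and even in $r$, so both functions are seminorms. With this loss, \eqref{eq_nlasso} is a linear program.

\section{How Accurate Can Network Lasso Be?}
\label{sec_main}

Fix some disjoint clusters, and switch each of them on independently with probability $p$. A cluster $\Cl$ that is switched on at amplitude $a$ cannot be detected reliably unless $a^2\nu(\Cl)$ exceeds about $\log(1/p)$. This suggests the following notion.

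\begin{definition}
\label{def_hidden}
A \emph{hidden cluster family} consists of disjoint nonempty sets $\Cl_l\subseteq\V$, amplitudes $0<a_l\le B$ and a number $0<p\le1/2$ such that
\begin{equation}
\label{eq_hidden}
\max_l a_l^2\,\nu(\Cl_l)\le\log\frac1p,\qquad
\max_l a_l\cut(\Cl_l)\le s,\qquad
p\sum_la_l\cut(\Cl_l)\le s .
\end{equation}
Its \emph{energy} is $p\sum_la_l^2\mu(\Cl_l)$. We write $\Phi$ for the supremum of all such energies.
\end{definition}

The quantity $\Phi$ sees a cluster only through its size, its samples and its boundary weight. Our main result is that it determines the minimax risk.

\begin{theorem}
\label{thm_main}
Put $\kappa:=1$ if $B\ge\sigma\Lambda^5$, which includes $B=\infty$, and $\kappa:=\Lambda$ otherwise. There is a universal constant $C$ such that, for every data graph, every sampling set and all $\sigma_u,\mu,s,B$, the nLasso estimate $\hat x$ of Algorithm \ref{alg} satisfies
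\begin{equation}
\label{eq_main}
\frac{\Phi}{54}\ \le\ R^*\ \le\ \sup_{x\in\X}\E\|\hat x-x\|_\mu^2\ \le\ C\kappa^2\,\Phi .
\end{equation}
The algorithm runs in polynomial time on rational input. For $B=\infty$, the number $\rho$ that it computes before looking at $y$ satisfies $\rho^2\asymp R^*$.
\end{theorem}

For $\kappa=1$, nLasso with the pooled loss is therefore accurate whenever any method is. The theorem also supports the signal model of \cite{JTM}. Let $R^*(\mathcal F)$ be the minimax risk over the signals in $\X$ that are clustered with respect to a known partition $\mathcal F$. Our lower bound holds for $\max_{\mathcal F}R^*(\mathcal F)$, so for $\kappa=1$
\[
R^*\asymp\max_{\mathcal F}R^*(\mathcal F).
\]
Up to a constant, the whole class is no harder than its hardest clustered model with the partition revealed.

We now describe how the loss is chosen. Put
\begin{equation}
\label{eq_b}
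(b,\eta):=(B/\Lambda^4,\ \Lambda^4/B)\ \text{ if }B\ge\sigma\Lambda^5,\qquad (b,\eta):=(B,0)\ \text{ otherwise.}
\end{equation}
Fix a target error $\rho>0$, and let $\mu_{\min}$ be the smallest positive $\mu_u$. Let $\alpha_0$ be the largest integer power of two with $\mu(\V)\alpha_0^2\le\rho^2/2$, and let $\alpha_j:=2^j\alpha_0$. The \emph{scales} are the indices $j=0,\dots,J$ for which $\alpha_j<\min\{b,\rho/\sqrt{\mu_{\min}}\}$. There may be none. The \emph{profile} of an error signal $z$ consists, at each scale, of
\begin{equation}
\label{eq_profile}
\begin{gathered}
n_j[u]:=\min\{(z[u]-\alpha_j)_+,\alpha_j\},\qquad
f_j[u]:=(-z[u]-256\alpha_j)_+,\\
d_j(u,v):=|n_j[u]-n_j[v]| .
\end{gathered}
\end{equation}
Thus $n_j$ is a horizontal slice of $z$. The signal $f_j$ records large negative values, which could cancel this slice in an average.

The profiles of large errors do not form a convex set, so we relax them. Let $\A(\rho)$ be the set of all $(n_j,f_j,d_j)_{j=0}^J$ that satisfy the following conditions, where $g_j:=n_j/8-f_j$ and $g_{J+1}:=0$.
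\begin{itemize}
\item[(A1)] $0\le n_j\le\alpha_j$ and $f_j\ge0$, and $d_j$ is a pseudometric on $\V$ with $d_j(u,v)\ge|n_j[u]-n_j[v]|$.
\item[(A2)] $\sum_j\sum_{\{u,v\}\in\Ed}W_{u,v}d_j(u,v)\le s$ and $\sum_j\TV{g_j-g_{j+1}}\le s$.
\item[(A3)] $\sum_j\alpha_j\sum_u\mu_ug_j[u]\ge\rho^2/128$.
\item[(A4)] $\sum_u\mu_u\big(n_j[v]-d_j(u,v)\big)_+\le n_j[v]\,\rho^2/\alpha_j^2$ for all $v$ and $j$.
\end{itemize}

Pools are indexed by triples $k=(v,j,m)$ of a node, a scale and an integer $1\le m\le2J+9$. A pool $P$ is \emph{admissible} for $k$ if $P[u]\le\nu_u\alpha_j^2/m$ for all $u\in\M$. Its score at a point of $\A(\rho)$ is
\[
\score_k(P):=\tfrac12n_j[v]-\sum_{u\in\M}P[u]\big(257\,d_j(u,v)+f_j[u]\big).
\]

\begin{definition}
\label{def_cert}
A \emph{certificate at level $\rho$} consists of weights $\theta_k\ge0$, and an admissible pool $P_k$ for each $k$ with $\theta_k>0$, such that
\begin{equation}
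\label{eq_cert}
\sum_{k=(v,j,m)}\theta_k\,\alpha_j2^{-m}\le1
\qquad\text{and}\qquad
\sum_k\theta_k\score_k(P_k)\ge1\ \text{ everywhere on }\A(\rho).
\end{equation}
\end{definition}

The first condition keeps the loss small on noise, and the second makes it large on large errors. A certificate thus takes the place of the flows in \cite{JTM}, but it refers to no partition. Both conditions are linear in the vectors $\theta_kP_k$.

\begin{algorithm}[h]
\caption{nLasso with pooled loss}
\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require data graph $\mathcal G$, weights $\nu$ and $\mu$, bounds $s$ and $B$, samples $y$
\State let $\rho$ be the largest integer power of two with $\rho^2\le\mu(\V)\min\{B^2,1/\nu(\V)\}$
\State double $\rho$ for as long as there is no certificate at level $\rho$
\State form the loss \eqref{eq_loss} from a certificate, with $\beta_{(v,j,m)}:=\alpha_j$ and $\eta$ from \eqref{eq_b}
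\State solve \eqref{eq_nlasso} with $\lambda:=1/s$
\Ensure any solution $\hat x$
\end{algorithmic}
\end{algorithm}

\section{Examples}
\label{sec_ex}

In all three examples $\mu\equiv1$, the noise variances are equal and $n$ is large. When bounding $\Phi$ from above we may assume that clusters are connected, because splitting them into components preserves \eqref{eq_hidden} and the energy.

\subsection{Chain Graph}

Theorem \ref{thm_main} is sharp enough to identify logarithmic factors caused by uneven sampling. Take a chain with unit weights on the nodes $1,\dots,N$, where $N\ge2n$, and let $s=\sigma=1$ and $B=\infty$. Put $H:=Nn^{-2/3}$ and sample the $n$ nodes $u_k:=\lceil Hk^{2/3}\rceil$, which thin out towards the left end. Then
\[
R^*/N\asymp n^{-2/3}(\log n)^{1/3}.
\]

For the upper bound, the cluster $\V$ has energy at most $N/n$. Any other family of intervals has $a_l\le1$ and $p\sum_la_l\le1$. An interval without samples has at most $H$ nodes, so such intervals contribute at most $H$ in total. An interval $\Cl$ whose samples are $u_{k+1},\dots,u_{k+q}$, with $q\ge1$, has at most $2Hq/(k+q)^{1/3}$ nodes. Since $a^2q\le\log(1/p)$, this gives
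\[
a^2|\Cl|\le2H\big(a\log(1/p)\big)^{2/3}\big(q/(k+q)\big)^{1/3}.
\]
The ratios $q/(k+q)$ of disjoint intervals sum to at most $1+\log n$. By H\"older's inequality these intervals contribute at most $2H\big(p\log^2(1/p)\,(1+\log n)\big)^{1/3}\lesssim H(\log n)^{1/3}$.

For the lower bound, take $p=1/2$. For each power of two $K\in[\sqrt n,n/2]$, put $q:=\lfloor(K\log n)^{2/3}\rfloor$ and form $\lfloor K/q\rfloor$ consecutive intervals $(u_k,u_{k+q}]$ starting from $u_K$. Give them amplitude $c/\sqrt q$. Each $K$ contributes $O(c/\log n)$ to $\sum_la_l\cut(\Cl_l)$, so the family is hidden for a small constant $c$. Each of the $\asymp\log n$ values of $K$ contributes energy $\asymp H(\log n)^{-2/3}$.

\subsection{Double Star}

The usual losses do not attain the minimax risk. Join an unsampled hub $o$ to $n^4$ sampled leaves by edges of weight $1$, and to a sampled node $v$ by an edge of weight $n$. Attach $n^2$ unsampled leaves to $v$ by edges of weight $n^2$. Let $s=n^2$, $\sigma=1$ and $B=\infty$.

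In a hidden family, single sampled leaves contribute at most
$\min\{s\sqrt{\log(1/p)},\,n^4p\log(1/p)\}\lesssim n^2\sqrt{\log n}$.
Single unsampled nodes have $a_l\le1$ and contribute $O(n^2)$. There are at most two further clusters, and each contributes at most $(n^2+2)p\log(1/p)$. Hence $R^*\lesssim\sqrt{N\log N}$.

Now run \eqref{eq_nlasso} with the loss $\sum_{\M}|r[u]|$ or $\sum_{\M}r[u]^2/2$. If $0<\lambda\le1/2$, every sampled leaf has $|\hat x[u]-y[u]|\le1/2$, so the risk at $x=0$ is $\gtrsim N$. If $\lambda>1/2$, let $x$ equal $n$ on $v$ and its leaves, and $0$ elsewhere. These leaves take the value $\hat x[v]$. Optimality under a joint shift of them and $v$ gives $\hat x[v]=\hat x[o]$ or $|\hat x[v]-y[v]|>n/2$. On the event $|e[v]|\le1/2$, therefore, either $|\hat x[v]-n|\ge n/4$ or $\hat x[o]\ge1$. In the first case the squared error is at least $n^4/16$. In the second, every sampled leaf with $y[u]\ge1$ has $\hat x[u]\ge1$, since $\hat x[u]$ lies between $y[u]$ and $\hat x[o]$. So the worst-case risk is $\gtrsim N$ for every $\lambda>0$.

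\subsection{Hypercube}

Some condition on $B/\sigma$ is necessary for $R^*\asymp\Phi$. Take the cube $\{0,1\}^n$ with unit weights, $\M=\V$, $B=1$, $s=N/2$ and $\sigma^2=N/k$, where $k=\log n$. The $n$ coordinate functions lie in $\X$. Their pairwise squared distances are $N/2$ and their pairwise Kullback--Leibler divergences are $k/4$, so Fano's inequality gives $R^*\gtrsim N$.

A hidden family with $p<1/k$ has energy at most $N/k$. If $p\ge1/k$, clusters with at least $N/\sqrt k$ nodes have $a_l^2\le(\log k)/\sqrt k$. Smaller clusters have $\cut(\Cl)\ge|\Cl|\log_2(N/|\Cl|)\ge\frac12|\Cl|\log_2k$ by the edge isoperimetric inequality \cite{BLM}, so together they contribute at most $N/\log_2k$. Thus $\Phi=o(N)$.

\section{Proofs}
\label{sec_proofs}

As in \cite{JTM}, the error bound passes through a compatibility condition. The main work is the converse step: if no certificate exists, we round a point of $\A(\rho)$ to a hidden cluster family.

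Several ingredients are known. Sparse two-point priors come from \cite{DJ94}. Slicing a signal by amplitude and absorbing its large values follows Ledoux \cite{Ledoux}, and (A4) is a spreading constraint in the sense of \cite{ENRS}. Lemma \ref{lem_record} uses Lindley's recursion \cite{Lindley}. Searching for a radius at which an arbitrary measure is doubling is a standard device of harmonic analysis \cite{Tolsa}.

\subsection{The Lower Bound}

\begin{lemma}
\label{lem_lower}
We have $R^*\ge\max_{\mathcal F}R^*(\mathcal F)\ge\Phi/54$.
\end{lemma}
\begin{proof}
Fix a hidden family, complete it to a partition $\mathcal F$, and draw $x=\frac13\sum_l\chi_la_l\mathcal I_{\Cl_l}$ with independent Bernoulli$(p)$ variables $\chi_l$. Let $\Omega_l$ be the event $\sum_{l'\ne l}\chi_{l'}a_{l'}\cut(\Cl_{l'})\le2s$. It is independent of $\chi_l$, has probability at least $1/2$ by Markov's inequality, and implies $x\in\X$. The worst-case risk of any estimator over the clustered signals in $\X$ is thus at least
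\begin{equation}
\label{eq_bayes}
\sum_l\sum_{v\in\Cl_l}\mu_v\,\E\big[\mathbf 1_{\Omega_l}(\hat x[v]-x[v])^2\big].
\end{equation}
Fix $v\in\Cl_l$ and condition on all $\chi_{l'}$ with $l'\ne l$. Let $\varphi_0,\varphi_1$ be the densities of $y$ for $\chi_l=0,1$, and put $\delta:=a_l/3$. Then $\int\varphi_1^2/\varphi_0=\exp(\delta^2\nu(\Cl_l))\le1/p$. Minimizing pointwise over $\hat x[v]$ and applying Jensen's inequality, we find that the conditional error at $v$ is at least
\[
\delta^2p(1-p)\int\frac{\varphi_1}{1-p+p\varphi_1/\varphi_0}\ \ge\ \frac{\delta^2p(1-p)}{2-p}\ \ge\ \frac{pa_l^2}{27}.
\]
Hence \eqref{eq_bayes} is at least $1/54$ times the energy.
\end{proof}

\subsection{A Compatibility Condition for the Pooled Loss}

\begin{lemma}
\label{lem_profile}
Let $\TV z\le s$, $\|z\|_\infty\le b$ and $\|z_-\|_\mu\le\|z_+\|_\mu=\rho$. Then the profile of $z$ lies in $\A(\rho)$. At this profile, $\score_k(P)\le(Pz-\alpha_j/2)_+$ for every $k=(v,j,m)$ and every pool $P$.
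\end{lemma}
\begin{proof}
Condition (A1) is immediate. Put $n_{J+1}=f_{J+1}=0$. The $n_j$ are slices of $z_+$ over disjoint ranges of values, and the $f_j-f_{j+1}$ are such slices of $z_-$. Hence $\sum_j\TV{n_j}\le\TV{z_+}$ and $\sum_j\TV{f_j-f_{j+1}}\le\TV{z_-}$. Since $\TV{z_+}+\TV{z_-}=\TV z$, both parts of (A2) follow.

If $\mu_u>0$, then $z[u]\le\alpha_{J+1}$. Integrating $2t$ over the slices gives $z_+[u]^2\le\alpha_0^2+4\sum_j\alpha_jn_j[u]$. Also $f_j[u]\le z_-[u]$, and $f_j[u]=0$ unless $\alpha_j<z_-[u]/256$, so $\sum_j\alpha_jf_j[u]\le z_-[u]^2/128$. The sum in (A3) is therefore at least $\rho^2/64-\rho^2/128$, as required.

In (A4), the factor $(n_j[v]-d_j(u,v))_+$ is at most $n_j[v]$ and vanishes unless $z[u]>\alpha_j$. The nodes with $z[u]>\alpha_j$ have $\mu$-weight at most $\rho^2/\alpha_j^2$.

Finally, let $t:=n_j[v]/\alpha_j\in[0,1]$. We claim that every node $u$ satisfies
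\[
t\,z[u]\ge n_j[v]-257\,d_j(u,v)-f_j[u].
\]
If $n_j[u]>0$, this follows from $z[u]>\alpha_j$. Otherwise $d_j(u,v)=n_j[v]$, and it follows from $z[u]\ge-256\alpha_j-f_j[u]$. Averaging over $P$ gives $\score_k(P)\le t(Pz-\alpha_j/2)$.
\end{proof}

\begin{lemma}
\label{lem_upper}
Let $\loss$ be formed from a certificate at level $\rho$. Put $\bar\rho:=\rho$ if $b=B$ and $\bar\rho:=\rho+2\sqrt\Phi$ otherwise. Then every graph signal $z$ satisfies the compatibility condition
\begin{equation}
\label{eq_compat}
\|z\|_\mu\le\sqrt2\,\bar\rho\,\max\big\{2\loss(z),\ \TV z/s,\ \|z\|_\infty/B\big\}.
\end{equation}
For $x\in\X$, any solution of \eqref{eq_nlasso} with $\lambda=1/s$ has $\E\|\hat x-x\|_\mu^2\le3200\,\bar\rho^2$.
\end{lemma}
\begin{proof}
By homogeneity it suffices to show $\|z\|_\mu\le\sqrt2\bar\rho$ when the maximum is less than $1$. Let $z'$ be $z$ clipped to $[-b,b]$, and let $w:=z-z'$. Both have TV at most $s$. If $b=B$, then $w=0$. Otherwise $\eta=1/b$, so $w$ vanishes on $\M$. In either case $\pool{z'}=\pool z<1/2$.

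Suppose that $\max\{\|z'_+\|_\mu,\|z'_-\|_\mu\}\ge\rho$. Then Lemma \ref{lem_profile} applies to $cz'$ for some $c\in[-1,1]$, and \eqref{eq_cert} gives $\sum_k\theta_k(|P_kz'|-\beta_k/2)_+\ge1$. The expression minimized in \eqref{eq_loss} is then at least $1$ for $t\le1/2$, and at least $1/2$ for larger $t$. This contradicts $\pool{z'}<1/2$. Hence $\|z'\|_\mu\le\sqrt2\rho$.

If $b<B$, then $B$ is finite, and the sets $S_t:=\{u:|w[u]|>t\}$ with $t>0$ contain no samples. A nonempty $S_t$ with amplitude $(1/B+\cut(S_t)/s)^{-1}$ and $p=1/2$ is a hidden family. By Minkowski's inequality and the identity $\int_0^\infty\cut(S_t)\,dt=\TV{\,|w|\,}$,
\[
\|w\|_\mu\le\int_0^B\!\sqrt{\mu(S_t)}\,dt\le\sqrt{2\Phi}\int_0^B\Big(\frac1B+\frac{\cut(S_t)}s\Big)dt\le2\sqrt{2\Phi}.
\]
This proves \eqref{eq_compat}.

Now take $z:=\hat x-x$. Optimality of $\hat x$ and the triangle inequality give $\loss(z)+\TV z/s\le2(\loss(e)+1)$. Also $\|z\|_\infty/B\le2$. Therefore
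\begin{equation}
\label{eq_det}
\|\hat x-x\|_\mu\le4\sqrt2\,\bar\rho\,\big(\loss(e)+1\big).
\end{equation}
For an admissible pool, $P_ke$ has variance $\sum_uP_k[u]^2/\nu_u\le\alpha_j^2/m$. Hence
\[
\E(|P_ke|-2\alpha_j)_+\le\int_{2\alpha_j}^\infty2\exp\Big(-\frac{mt^2}{2\alpha_j^2}\Big)dt\le\alpha_j2^{-m}.
\]
Choosing $t=2$ in \eqref{eq_loss} and using \eqref{eq_cert}, we get $\E\pool e\le3$. By \eqref{eq_b} we have $\eta\sigma\le1/\Lambda$, so $\eta\,\E\max_u|e[u]|\le\sqrt{2\log(2N)}/\Lambda\le2$. Thus $\E\loss(e)\le5$.

Regard $\loss(e)$ as a seminorm of a standard Gaussian vector, with Lipschitz constant $L$. It dominates the absolute value of a linear form of norm $L$, so $L\sqrt{2/\pi}\le5$. Its variance is at most $L^2$ by the Gaussian Poincar\'e inequality \cite{BLM}. Hence $\E\loss(e)^2\le65$ and $\E(\loss(e)+1)^2\le100$. Squaring \eqref{eq_det} completes the proof.
\end{proof}

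\subsection{Finding Hidden Clusters}

Throughout this subsection, \emph{assume that there is no certificate at level $\rho$}.

\begin{lemma}
\label{lem_dual}
There is a point of $\A(\rho)$ at which $\score_k(P)<\alpha_j2^{-m}$ for every $k=(v,j,m)$ and every pool $P$ that is admissible for $k$.
\end{lemma}
\begin{proof}
The convex set $\A(\rho)$ is nonempty, since otherwise $\theta=0$ would be a certificate. The tuples $(\theta_kP_k)_k$ with admissible pools that obey the first condition in \eqref{eq_cert} form a compact convex set. The total score is bilinear in this tuple and the point of $\A(\rho)$. If the lemma were false, then at each point a single pool with weight $\theta_k=2^m/\alpha_j$ would reach a total score of at least $1$. By the minimax theorem \cite{Sion}, one tuple would do so at all points, and it would be a certificate.
\end{proof}

Fix such a point. We want to work where $g_j>0$, because cancellation is harmless there. Cutting out these regions separately could charge the same edge once per scale, since (A2) controls only the differences $g_j-g_{j+1}$. The next lemma avoids this loss.

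\begin{lemma}
\label{lem_record}
There are graph signals $h_0,\dots,h_J$ with
\[
0\le h_j\le(g_j)_+,\qquad\sum_j\TV{h_j}\le s,\qquad\sum_j\alpha_j\sum_u\mu_uh_j[u]\ge\rho^2/256 .
\]
\end{lemma}
\begin{proof}
Define nodewise $G_j:=\max\{g_j,\dots,g_{J+1}\}\ge0$ and $h_j:=G_j-G_{j+1}=(g_j-G_{j+1})_+$. The first claim follows. Since $g_j\le G_j=\sum_{j'\ge j}h_{j'}$ and the $\alpha_j$ double, we have $\sum_j\alpha_jg_j\le2\sum_j\alpha_jh_j$. The third claim now follows from (A3).

For the second, put $Y_j:=G_j-g_j$, so that $Y_{J+1}=0$. The signals $Y_j$ and $h_j$ are the positive and negative parts of $G_{j+1}-g_j=Y_{j+1}-(g_j-g_{j+1})$. Hence
\[
\TV{Y_j}+\TV{h_j}\le\TV{Y_{j+1}}+\TV{g_j-g_{j+1}}.
\]
Sum over $j$ and apply (A2).
\end{proof}

Let $D_j(u,v):=d_j(u,v)+|h_j[u]-h_j[v]|$, and write $\Ball_j(v,r)$ for the closed balls of this pseudometric. The local lengths $\delta_j[u]:=\sum_vW_{u,v}D_j(u,v)$ satisfy
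\begin{equation}
\label{eq_length}
\sum_j\sum_u\delta_j[u]\le4s .
\end{equation}
For each scale $j$ and each $1\le m\le2J+9$, put $\tau:=\alpha_j2^{-m}$ and define
\begin{gather*}
\V_{j,m}:=\{v:\mu_v>0,\ \tau\le h_j[v]<2\tau\},\qquad
\U_{j,m}:=\{u:\tau/2\le h_j[u]<4\tau\},\\
r_i:=8^{-i}\tau/256\quad(i\ge0),\qquad
\omega:=\tfrac13\alpha_j^2\big(\nu/m+\mu/\rho^2\big).
\end{gather*}
We suppress the dependence of $\tau$, $r_i$ and the node weights $\omega$ on $(j,m)$.

Note that $h_j\le n_j/8\le\alpha_j/8$. The terms with $h_j[u]<\alpha_j2^{-2J-9}$ contribute at most $2^{-2J-9}\mu(\V)\sum_j\alpha_j^2\le\rho^2/512$ to the last sum in Lemma \ref{lem_record}. Every other nonzero term belongs to some $\V_{j,m}$. Hence
\begin{equation}
\label{eq_mass}
\sum_{j,m}2^{-m}\alpha_j^2\,\mu(\V_{j,m})\ge2^{-10}\rho^2 .
\end{equation}

\begin{lemma}
\label{lem_ball}
For $v\in\V_{j,m}$, the ball $\Ball:=\Ball_j(v,r_0)$ lies in $\U_{j,m}$ and has $\omega(\Ball)\le1$.
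\end{lemma}
\begin{proof}
The inclusion holds because $|h_j[u]-h_j[v]|\le r_0$ on $\Ball$. So every $u\in\Ball$ has $g_j[u]>0$, which gives $f_j[u]<n_j[u]/8\le(n_j[v]+r_0)/8$. As $n_j[v]\ge8\tau$, any pool supported in $\Ball$ has
\[
\score_{(v,j,m)}(P)\ge\tfrac38n_j[v]-258r_0\ge\tau .
\]
By Lemma \ref{lem_dual}, no such pool is admissible. If $\alpha_j^2\nu(\Ball)\ge m$, the pool $P[u]=\nu_u/\nu(\Ball)$ on $\Ball$ would be admissible. Thus $\alpha_j^2\nu(\Ball)<m$. Moreover $n_j[v]-d_j(u,v)\ge n_j[v]/2$ on $\Ball$, so (A4) gives $\alpha_j^2\mu(\Ball)\le2\rho^2$.
\end{proof}

These balls hold few samples, but they may overlap heavily. We shrink them until $\omega$ is doubling. Each step makes the boundary $8$ times more expensive, while it allows an amplitude $16$ times larger. Since energy is quadratic in the amplitude and TV is linear, the gain outweighs the loss.

Let $i_j\ge0$ be the largest integer with $16^{i_j}\alpha_j\le B$, or $i_j=\infty$ if $B=\infty$. The \emph{depth} of $v\in\V_{j,m}$ is the least $i\ge0$ for which
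\begin{equation}
\label{eq_depth}
i=i_j\qquad\text{or}\qquad\omega(\Ball_j(v,r_{i+1}))>256^{-i-1}.
\end{equation}
It is finite because $\mu_v>0$. Let $\V_{j,m,i}$ be the set of nodes of depth $i$. By Lemma \ref{lem_ball} and the minimality of $i$,
\begin{equation}
\label{eq_small}
\omega(\Ball_j(v,r_i))\le256^{-i}\qquad\text{for }v\in\V_{j,m,i}.
\end{equation}

\begin{lemma}
\label{lem_cover}
Each $\V_{j,m,i}$ is covered by a family $\mathcal S_{j,m,i}$ of sets, every one of which lies in a ball $\Ball_j(v,r_i)$ with $v\in\V_{j,m,i}$, such that
\[
\sum_{j,m,i}16^{-i}2^{-m}\alpha_j\sum_{S\in\mathcal S_{j,m,i}}\cut(S)\le C_1\kappa s
\]
for a universal constant $C_1\ge1$.
\end{lemma}
\begin{proof}
Put $\Delta_{j,m}:=\sum_{u\in\U_{j,m}}\delta_j[u]$. For fixed $j$, a node lies in at most three of the sets $\U_{j,m}$. So $\sum_{j,m}\Delta_{j,m}\le12s$ by \eqref{eq_length}.

First let $i<i_j$, and put $r:=r_{i+1}$. Choose a maximal set of centres in $\V_{j,m,i}$ with pairwise distances greater than $2r$. Around each centre $v$, consider the ball whose radius is uniform in $[2r,3r]$. It cuts an edge $\{u,u'\}$ with probability at most $D_j(u,u')/r$, and only if an endpoint lies in $\Ball_j(v,3r)$. Some radius therefore gives a ball $S_v$ with
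\[
\cut(S_v)\le\frac1r\sum_{u\in\Ball_j(v,3r)}\delta_j[u].
\]
The sets $S_v$ cover $\V_{j,m,i}$ by maximality. Consider the centres within distance $3r$ of a given node, and let $v_0$ be one of them. Their balls of radius $r$ are disjoint and lie in $\Ball_j(v_0,7r)\subseteq\Ball_j(v_0,r_i)$. By \eqref{eq_depth} and \eqref{eq_small} there are fewer than $256$ of them. All the balls $\Ball_j(v,3r)$ lie in $\U_{j,m}$, so
\begin{equation}
\label{eq_cost1}
16^{-i}\tau\sum_v\cut(S_v)\le16^{-i}\tau\,\frac{256}{r_{i+1}}\,\Delta_{j,m}=2^{19-i}\Delta_{j,m}.
\end{equation}

The case $i=i_j$ arises only for finite $B$. Here we use the following result \cite{Bartal}. For every pseudometric $D$ on $N\ge2$ points and every $r>0$, there is a random partition into sets of diameter at most $r$ that separates any $u,u'$ with probability at most $C_0\Lambda D(u,u')/r$, where $C_0$ is universal. Apply it to $D_j$ and $r_i$, and keep the parts that meet $\V_{j,m,i}$. They lie in balls of the required kind, and hence in $\U_{j,m}$. For some outcome,
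\begin{equation}
\label{eq_cost2}
16^{-i}\tau\sum_S\cut(S)\le256\,C_0\Lambda\,2^{-i_j}\Delta_{j,m}.
\end{equation}
If $B\ge\sigma\Lambda^5$, then $16^{i_j+1}\alpha_j>B=\Lambda^4b>\Lambda^4\alpha_j$, so $\Lambda2^{-i_j}\le2$. Thus $\Lambda2^{-i_j}\le2\kappa$ in all cases. Summing \eqref{eq_cost1} and \eqref{eq_cost2} proves the lemma.
\end{proof}

It remains to make the sets disjoint and to give them a common probability $p$.

\begin{lemma}
\label{lem_round}
If there is no certificate at level $\rho$, then $\rho^2\lesssim\kappa^2\Phi$.
\end{lemma}
\begin{proof}
Give every set in $\mathcal S_{j,m,i}$ the amplitude $a:=16^i\alpha_j\le B$. For each pair $(m,i)$, put $q:=m+8i$ and list the sets of $\bigcup_j\mathcal S_{j,m,i}$ in order of nonincreasing amplitude. Remove from each set all nodes of its predecessors. We call the resulting nonempty sets the \emph{cells} of the group $(m,i)$. They are disjoint within a group, and they keep their amplitudes. By \eqref{eq_small}, each cell $\Cl$ satisfies
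\begin{equation}
\label{eq_cell}
a^2\nu(\Cl)\le3q,\qquad a^2\mu(\Cl)\le3\rho^2 .
\end{equation}

Within a group, an edge lies on the boundary of at most two cells. If it lies on the boundary of a cell, it also lies on the boundary of the original set or of a predecessor, whose amplitude is no smaller. Since $2^{-q}a=16^{-i}2^{-m}\alpha_j$, Lemma \ref{lem_cover} gives
\begin{equation}
\label{eq_totalcost}
\sum_{\text{all cells}}2^{-q}a\cut(\Cl)\le2C_1\kappa s .
\end{equation}
Suppose that a node belongs to $\V_{j,m,i}$ for the scales $j$ in a nonempty set $\mathcal J$. Its cell in the group $(m,i)$ then has $2^{-q}a^2\ge2^{-m}\max_{j\in\mathcal J}\alpha_j^2\ge\frac34\,2^{-m}\sum_{j\in\mathcal J}\alpha_j^2$. By \eqref{eq_mass},
\begin{equation}
\label{eq_totalenergy}
\sum_{\text{all cells}}2^{-q}a^2\mu(\Cl)\ge2^{-11}\rho^2 .
\end{equation}

Put $\Gamma:=2^{13}C_1\kappa$ and keep only the cells with
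\begin{equation}
\label{eq_keep}
a\cut(\Cl)\le\Gamma s\,a^2\mu(\Cl)/\rho^2 .
\end{equation}
By \eqref{eq_totalcost}, the other cells contribute at most $2^{-12}\rho^2$ to \eqref{eq_totalenergy}. Let $A_{m,i}$ be the sum of $a^2\mu(\Cl)$ over the kept cells of a group. Then $\sum_{m,i}2^{-q}A_{m,i}\ge2^{-12}\rho^2$. As $\sum_{m\ge1,i\ge0}2^{-q/2}<3$, some group has $A_{m,i}\ge2^{q/2-14}\rho^2$.

For this group set $p:=2^{-15}\rho^2/A_{m,i}$. Then $p\le2^{-q/2-1}$, so $p\le1/2$ and $\log(1/p)\ge q/3$. By \eqref{eq_cell} and \eqref{eq_keep}, its kept cells satisfy
\[
a^2\nu(\Cl)\le9\log(1/p),\qquad a\cut(\Cl)\le3\Gamma s,\qquad p\sum a\cut(\Cl)\le\Gamma s .
\]
Dividing all amplitudes by $3\Gamma$ yields a hidden cluster family of energy $2^{-15}\rho^2/(3\Gamma)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

Lemma \ref{lem_lower} gives the lower bound. It also shows that $\Phi$ is finite. Indeed, copying one sample to all nodes yields
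\begin{equation}
\label{eq_crude}
\Phi\le54R^*\le54\,\mu(\V)\big(\sigma^2+s^2/W_{\min}^2\big),
\end{equation}
where $W_{\min}$ is the smallest edge weight. By Lemma \ref{lem_round}, Algorithm \ref{alg} therefore stops.

The single cluster $\V$ with $p=1/2$ shows that $\Phi\ge\frac13\mu(\V)\min\{B^2,1/\nu(\V)\}$. So if the algorithm stops at the initial value of $\rho$, then $\rho^2\le3\Phi$. Otherwise there is no certificate at level $\rho/2$, and Lemma \ref{lem_round} gives $\rho^2\lesssim\kappa^2\Phi$. In both cases Lemma \ref{lem_upper} yields \eqref{eq_main}. For $B=\infty$ we have $\bar\rho=\rho$, and hence $R^*\lesssim\rho^2\lesssim\Phi\lesssim R^*$.

By \eqref{eq_crude}, the number of doublings is polynomial in the input length. At each level $4^J<8\mu(\V)/\mu_{\min}$, so there are polynomially many indices $k$. For $\mu\equiv1$ there are $O(N\log^2N)$. With auxiliary variables for absolute values and positive parts, (A1)--(A4) form a linear system of polynomial size. If it is infeasible, $\theta=0$ is a certificate. Otherwise, linear programming duality turns the second condition in \eqref{eq_cert} into a linear system of polynomial size in the vectors $\theta_kP_k$ and the dual multipliers. Admissibility and the first condition are linear in these vectors as well. Each step of the algorithm is thus a linear program of polynomial size. \qed

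\section{Conclusions}

For a TV ball, the accuracy that a sampling set permits is determined up to universal constants by the clusters it leaves hidden. This accuracy can be computed, up to such constants, before any label is observed. It is attained by nLasso with a loss that pools residuals according to the graph and the sampling set.

The result has limitations. The constant in our upper bound is very large, and the linear program for the pools has not been tested numerically. The method takes $s$, $B$ and the noise levels as input. For $B<\sigma\Lambda^5$ the two bounds differ by a factor $O(\log^2N)$. The hypercube shows that $R^*/\Phi$ is unbounded in this regime, but we do not know its worst-case order. A further open problem is to choose a sampling set of given size that nearly minimizes $\Phi$.

\end{document}
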